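# How many level parameters does predicativization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A library written in an impredicative type theory can often be moved to a predicative one by annotating it with universe levels. Felicissimo, Blanqui and Barnawal do this one entry at a time, aiming for the most general universe-polymorphic form of each entry. They ask whether their algorithm for unifying levels can be made complete.

We show that this would have a non-elementary price. There is a signature of the Calculus of Constructions, with $3n+1$ declarations of bounded size, on which every unification problem has a most general unifier, but every choice of such unifiers gives the last constant at least $\mathrm{tower}(n)$ level parameters. Ten declarations already produce more than $10^{60000}$.

More generally, we determine the worst-case number of parameters for signatures of size $n$. We assume that a translation only inserts levels, and that the target has prenex polymorphism without cumulativity or level constraints. Among signatures having a translation of the required kind, the number is $2^{\Theta(n)}$ for an arbitrary translation, $2^{2^{\Theta(n)}}$ for one that can be continued to every translatable extension, and $\mathrm{tower}(\Theta(n))$ for a most general one. The first two lower bounds hold in $F_\omega$ without axioms, while the third uses dependent types. The doubly exponential bound is attained by a complete entry-by-entry algorithm that uses max-plus residuation in place of unification.

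## 1 Introduction

Many proofs written in Coq or Matita make no essential use of impredicativity, and one would like to reuse them in Agda. This requires finding a level for every universe that occurs in them. Since a lemma may be needed at several levels, each translated constant receives a list of level parameters. This paper is about the length of that list.

**Predicativization.** The algorithm of Felicissimo, Blanqui and Barnawal [8] processes a signature in order. For each entry it collects equations between levels, looks for a most general unifier (mgu), and abstracts over the remaining variables. The purpose of being most general is to keep the entry usable by whatever comes later. An mgu does not always exist, and the unification procedure of [8] may miss one that does. Whether one can always be found when it exists is the question raised in their conclusion. Felicissimo and Blanqui [7] later settled the case of a single equation.

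**The number of parameters.** Universe inference in the style of [9, 12] is known to create exponentially many variables, because each use of a constant gets fresh ones. Chan and Weirich give an example for Coq [5, Appendix B]. That example concerns the output of an inference procedure, and it can also be typed with no parameters at all. Bezem, Coquand, Dybjer and Escardó [3, Section 5] compare level constraints with their elimination by unification, and show an equation in three unknowns with an mgu in four variables. We know of no earlier superexponential lower bound on the number of parameters, nor of an exponential one that applies to every annotation.

**Our contribution.** We consider translations that only insert levels, with the system of [8] as target. One may ask for any translation, for a *reusable* one, which can be continued whenever an extension of the signature is translatable, or for a *principal* one, of which all other translations are instances. The table gives the number of parameters per constant that is necessary and sufficient in the worst case. Each row ranges over the signatures of size at most $n$ of the Calculus of Constructions that have a translation of that kind. We write $\mathrm{tower}(0)=1$ and $\mathrm{tower}(n+1)=2^{\mathrm{tower}(n)}$.

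| Translation | Parameters | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | $2^{\Theta(n)}$ | Theorem 23, in $F_\omega$ | Theorem 16 |
| reusable | $2^{2^{\Theta(n)}}$ | Theorem 22, in $F_\omega$ | Theorem 18 |
| principal | $\mathrm{tower}(\Theta(n))$ | Theorem 12, with dependent types | Theorem 19 |

The last row limits what better unification can achieve. With any procedure that finds an mgu whenever there is one, the algorithm of [8] has output of non-elementary size. The middle row shows that the purpose served by most general solutions can be met at elementary cost. It also shows that no complete algorithm which commits to each entry before reading the next can avoid a double exponential.

Several of our tools are classical. Lemma 8 adapts unification in commutative idempotent monoids [1]. Residuation comes from max-plus algebra [6], and our use of it is modelled on the Yoneda lemma for Lawvere's metric spaces [10]. Lemma 17 is a gap argument like the one giving small models for the max-atom problem [4].

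**Outline.** Section 2 fixes the definitions and Section 3 explains informally where the tower comes from. Section 4 reduces well-formedness to equations. Section 5 proves the tower lower bound, Section 6 the three upper bounds, and Section 7 the two lower bounds in $F_\omega$. Section 8 concludes.

## 2 Signatures and their translations

Our source is the Calculus of Constructions (CC), with sorts $*$ and $\square$ and with typed abstractions [2]. Removing the rule $(*,\square,\square)$ gives $F_\omega$, the Pure Type System called **I** in [8]. A *signature* is a list of *entries*, each a declaration $c:A$ or a definition $c:A:=M$. Source signatures are always assumed well formed: relative to the earlier entries, $A$ has a sort and $M$ has type $A$. The *size* of a signature is its number of syntax nodes. Well-typed terms are strongly normalizing for $\beta$-reduction together with the unfolding $\delta$ of definitions [11].

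### 2.1 The target system

*Levels* are built from variables, $0$, the successor $l+1$ and the join $l\sqcup l'$. Two levels are convertible exactly when they denote the same function on natural numbers, with $\sqcup$ read as maximum [8, Section 4]. We identify convertible levels. A tuple of $k'$ levels in $k$ variables is thus a map $\mathbb N^k\to\mathbb N^{k'}$. Such maps are monotone and preserve binary maxima. An empty join is $0$.

Every level in the variables $y_1,\dots,y_k$ has a unique normal form [8, Section 6]
$$l=\max_{0\le m\le k}\,(y_m+l^m),\qquad y_0=0,\quad l^0=l(\vec0),\quad l^m\in\{-\infty,0,\dots,l^0\}.$$
We call the $l^m$ its *coefficients*. Joins are computed coefficientwise.

The target is the system UPP of [8], which we write without its Dedukti encoding. It has universes $U_l:U_{l+1}$, and $\Pi x:A.B$ lies in $U_{l\sqcup l'}$ when $A:U_l$ and $B:U_{l'}$. Each entry has a list of level parameters, and each occurrence $c\langle\vec l\,\rangle$ of a constant supplies a level for each of them. There is no cumulativity, and parameters carry no constraints.

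We use the standard metatheory, proved for the encoding in [8, Section 4]. Reduction preserves typing, and convertible terms have a common reduct up to equality of levels. Consequently $\Pi$ and $U$ are injective and types are unique up to conversion.

### 2.2 Three kinds of translation

Throughout, $p$ ranges over occurrences of sorts and $o$ over occurrences of constants, in the type or body of an entry.

**Definition 1.** An *annotation* $\tau$ of a signature gives each entry $c$:

- a list of parameters, whose length is the *arity* $\mathrm{ar}_\tau(c)$;
- a level $\tau(p)$ in these parameters for each sort occurrence $p$ in $c$;
- a tuple $\tau(o)$ of $\mathrm{ar}_\tau(d)$ levels in these parameters for each occurrence $o$ in $c$ of a constant $d$.

It is a *translation* if replacing each $p$ by $U_{\tau(p)}$ and each $o$ by $d\langle\tau(o)\rangle$ gives a well-formed UPP signature. Its *width* is its largest arity.

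We allow a parameter to occur only in the body of a definition, whereas [8] sets such variables to $0$. Our upper bounds use this freedom, and our lower bounds hold in spite of it.

**Definition 2.** A translation $\tau$ of $\Delta$ is *reusable* if, whenever an extension $\Delta,\Delta'$ has a translation, it has one that agrees with $\tau$ on $\Delta$.

A *morphism* $\varphi:\sigma\to\tau$ between annotations of $\Delta$ consists of tuples of levels $\varphi_c:\mathbb N^{\mathrm{ar}_\sigma(c)}\to\mathbb N^{\mathrm{ar}_\tau(c)}$ such that
$$\sigma(p)=\tau(p)\circ\varphi_c,\qquad \varphi_d\circ\sigma(o)=\tau(o)\circ\varphi_c \tag{1}$$
for every $p$ in $c$ and every occurrence $o$ of $d$ in $c$. A translation is *principal* if every translation of $\Delta$ has a morphism to it.

Thus a morphism implements each constant $c$ of $\sigma$ as the instance $c\langle\varphi_c\rangle$ of the corresponding constant of $\tau$. Morphisms compose.

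## 3 An informal look at the growth of parameters

Suppose a translated type family $Y$ has parameters $y_1,\dots,y_k$ and takes an argument $A$ of level $y_1\sqcup\dots\sqcup y_k$. Let us declare
$$f:\Pi A:*.\ Y\,A\to Y\,A .$$
The two occurrences of $Y$ get separate unknowns, related only by the level of $A$:
$$y_1\sqcup\dots\sqcup y_k=y'_1\sqcup\dots\sqcup y'_k .$$
An mgu is given by $y_i=\bigsqcup_j e_{ij}$ and $y'_j=\bigsqcup_i e_{ij}$. So $f$ has one parameter for each edge of the complete directed graph on $k$ vertices.

Now let the next entry mention the proposition that $f\,A\,x$ equals $x$. This forces the domain and codomain of $f\,A$ to coincide:
$$\textstyle\bigsqcup_j e_{ij}=\bigsqcup_j e_{ji}\qquad(1\le i\le k).$$
A solution with values in $\{0,1\}$ is a set of edges in which a vertex has an outgoing edge exactly when it has an incoming one. Every directed cycle is a minimal nonempty solution, and an mgu needs a separate variable for each. There are more than $(k-1)!$ cycles when $k\ge2$.

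The level of $A$ is again the join of the new variables, so we can repeat the construction. Two things remain to be done. The entries must be kept of bounded size, and the count must be made independent of how the translation is chosen.

## 4 From typing to equations

A *path* from $c$ is a sequence $\pi=o_1\dots o_r$, where $o_1$ lies in $c$ and $o_{i+1}$ lies in the entry of the constant at $o_i$. It *ends* at the constant at $o_r$, or at $c$ if it is empty. An *address* of $c$ is a path from $c$ followed by a sort occurrence in the entry where the path ends. We write $\mathrm{Addr}(c)$ for the set of addresses of $c$.

Every closed term contains a sort or a constant, so $\mathrm{Addr}(c)$ is nonempty. An address or nonempty path is determined by its set of nodes. A signature of size $n$ therefore has fewer than $2^n$ of them altogether.

An annotation extends to nonempty paths and to addresses by
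$$\tau(\pi o)=\tau(o)\circ\tau(\pi),\qquad \tau(\pi p)=\tau(p)\circ\tau(\pi).$$
By induction, a morphism $\varphi:\sigma\to\tau$ satisfies
$$\sigma(\alpha)=\tau(\alpha)\circ\varphi_c,\qquad \varphi_d\circ\sigma(\pi)=\tau(\pi)\circ\varphi_c \tag{2}$$
for $\alpha\in\mathrm{Addr}(c)$ and for nonempty paths $\pi$ from $c$ to $d$.

The next lemma is constraint generation as in [8, 9], arranged so that the constraints do not depend on how the earlier entries were translated.

**Lemma 3.** *From the prefix of a signature ending with $c$ one can compute a finite set $E_c$ consisting of*

- *address equations, each side of which is a nonempty join of terms $\alpha$ or $\alpha+1$ with $\alpha\in\mathrm{Addr}(c)$, and*
- *path equations $\pi=\pi'$ between nonempty paths from $c$ with the same end.*

*An annotation that translates the entries before $c$ makes $c$ well formed if and only if it satisfies $E_c$.*

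*Proof.* Label each sort and constant in $c$ by its own occurrence. When unfolding a constant labelled $\pi$, or looking up its type, label the occurrences $p$ and $o$ of the result by $\pi p$ and $\pi o$. Write $\mathrm{nf}$ for the $\beta\delta$-normal form. We infer a labelled type for every subterm of the entry. Variables and constants get their declared types, and:

- $\mathrm{ty}(U_p)=U_{p+1}$;
- $\mathrm{ty}(\Pi x:A.B)=U_{e\sqcup e'}$, where $\mathrm{nf}(\mathrm{ty}\,A)=U_e$ and $\mathrm{nf}(\mathrm{ty}\,B)=U_{e'}$;
- $\mathrm{ty}(\lambda x:A.M)=\Pi x:A.\,\mathrm{ty}(M)$;
- $\mathrm{ty}(M\,N)=B\{N/x\}$, where $\mathrm{nf}(\mathrm{ty}\,M)=\Pi x:A.B$.

In the last case we *compare* $A$ with $\mathrm{nf}(\mathrm{ty}\,N)$. For a definition $c:A:=M$ we also compare $\mathrm{nf}(A)$ with $\mathrm{nf}(\mathrm{ty}\,M)$.

The *shape* of a term is obtained by dropping labels and identifying all sorts. By induction, $\mathrm{ty}(M)$ has the shape of a type of $M$ in CC. Reduction depends only on shapes. Hence all the normal forms exist and have the stated form, and compared terms have the same shape. Let $E_c$ equate their labels position by position. A successor is only ever applied to a single occurrence $p$, so the equations have the required form.

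An annotation interprets labelled terms as UPP terms, compatibly with substitution, reduction and declared types. If it satisfies $E_c$, induction on subterms shows that each has its inferred type, and the entry is well formed. Conversely, if the entry is well formed, inversion and uniqueness of types show that compared terms are convertible. Since they are normal, they carry equal levels at each position. ∎

**Lemma 4.** *Let $\sigma$ translate $\Delta,\Delta'$, let $\tau$ translate $\Delta$, and let $\varphi$ be a morphism from the restriction of $\sigma$ to $\tau$. For $c$ in $\Delta'$, keep the parameters of $\sigma$ and put $\varphi_c=\mathrm{id}$, $\tau(p)=\sigma(p)$ and $\tau(o)=\varphi_d\circ\sigma(o)$. Then $\tau$ becomes a translation of $\Delta,\Delta'$.*

*Proof.* Equations (1) hold by construction, hence so does (2). For $c$ in $\Delta'$ this gives $\tau(\alpha)=\sigma(\alpha)$ and $\tau(\pi)=\varphi_d\circ\sigma(\pi)$. So $\tau$ satisfies $E_c$ because $\sigma$ does. ∎

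Suppose the entries before $c$ have been translated. Let $Z_c$ contain one *unknown* for each $p$ in $c$, and one unknown $(o,y)$ for each $o$ in $c$ and each parameter $y$ of the constant at $o$. Annotating $c$ with these unknowns turns $E_c$ into a system $C_c$ of level equations. The well-formed annotations of $c$ are exactly the unifiers of $C_c$.

**Definition 5.** A translation is *greedy* if each entry $c$ is annotated by an mgu of $C_c$, with the variables of that mgu as parameters.

**Lemma 6.** *Greedy translations are principal, and principal translations are reusable.*

*Proof.* Let $\tau$ be greedy and let $\sigma$ be a translation. Suppose $\varphi:\sigma\to\tau$ has been constructed before $c$. Lemma 4 gives a unifier of $C_c$, which is the chosen mgu composed with some $\varphi_c$. This is precisely (1) at $c$. The second claim is immediate from Lemma 4. ∎

**Remark 7.** On signatures of declarations with normal types, such as those of the next section, the algorithm of [8] computes a greedy translation whenever its unification procedure returns mgus. The Dedukti encoding has further unknowns, for instance the indices of $El$ and $\pi$. Typing forces each of them to equal a fixed level in the unknowns $Z_c$, so they do not affect which annotations are most general.

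## 5 The cost of most general solutions

Let $\Omega_n$ be the signature $X_0,h_0,f_0,X_1,h_1,f_1,\dots,X_n$, where
$$X_j:\Pi A:*.\ H_j(A)\to *,\qquad h_j:\Pi A:*.\ H_j(A),\qquad f_j:\Pi A:*.\ Y_j(A)\to Y_j(A).$$
Here $Y_j$ and $H_j$ are textual abbreviations:
$$\begin{aligned}
Y_j(A)&=X_j\,A\,(h_j\,A),\\
H_0(A)&=\Pi F:*\to *.\ \Pi B_1B_2B_3:*.\ F\,A\to F\,(B_1\to B_2\to B_3)\to F\,A,\\
H_{j+1}(A)&=\Pi P:Y_j(A)\to *.\ \Pi x:Y_j(A).\ P\,x\to P\,(f_j\,A\,x).
\end{aligned}$$
Thus $H_{j+1}(A)$ says, using Leibniz equality, that $f_j\,A$ is the identity. The signature has $3n+1$ declarations of bounded size. It makes no use of impredicativity: replacing every $*$ by $U_0$ gives a translation of width $0$.

### 5.1 Existence of most general unifiers

Call a system *flat* if each side of each equation is a join of unknowns. A *Boolean solution* is a set $b$ of unknowns that meets the left side of each equation if and only if it meets the right side. Boolean solutions are closed under unions.

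**Lemma 8.** *A flat system has the mgu $u\mapsto\bigsqcup_{b\ni u}y_b$, with one variable $y_b$ for each nonempty Boolean solution. Every mgu of a flat system sends each unknown to a join of variables.*

*Proof.* Under this substitution a side becomes the join of the $y_b$ for which $b$ meets it. So it is a unifier.

Let $\theta$ be any unifier. Normal forms are closed under coefficientwise minimum, so we may define $l_b$ as the coefficientwise minimum of the $\theta(u)$ for $u\in b$. Clearly $\bigsqcup_{b\ni u}l_b\le\theta(u)$ coefficientwise. Conversely, suppose $\theta(u)^m$ exceeds the $m$-th coefficient of the level $0$, and put
$$b=\{u' : \theta(u')^m\ge\theta(u)^m\}.$$
A side meets $b$ exactly when its $m$-th coefficient under $\theta$ is at least $\theta(u)^m$. So $b$ is a Boolean solution containing $u$, and $l_b^m=\theta(u)^m$. Hence $\theta(u)=\bigsqcup_{b\ni u}l_b$.

Finally, the substitution sending everything to $0$ is a unifier. Every mgu $\theta$ therefore has $\theta(u)(\vec0)=0$, so all its coefficients are $0$ or $-\infty$. ∎

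**Lemma 9.** *Whatever mgus are chosen for the entries of $\Omega_n$ before $c$, the system $C_c$ is flat, and so has an mgu.*

*Proof.* By induction and Lemma 8, the earlier entries are annotated by joins of variables. Equations arise only from comparing the type of an argument with the domain of a function. The arguments in $\Omega_n$ are variables and the terms $B_1\to B_2\to B_3$, $h_j\,A$ and $f_j\,A\,x$. No successor occurs in their inferred types or in the corresponding domains. ∎

Let $\gamma$ be the greedy translation of $\Omega_n$ that always uses the mgu displayed in Lemma 8. We identify the parameters of $c$ in $\gamma$ with the nonempty Boolean solutions of $C_c$.

### 5.2 Parameters that cannot be avoided

By recursion along the signature, call a Boolean solution $b$ *rigid* if it is minimal among the nonempty Boolean solutions and, for every unknown $(o,b')$ in $b$, the parameter $b'$ is rigid.

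**Lemma 10.** *If $c$ has $N$ rigid parameters in $\gamma$, then $\mathrm{ar}_\tau(c)\ge N$ for every principal translation $\tau$ of $\Omega_n$.*

*Proof.* Both $\gamma$ and $\tau$ are principal, so there are morphisms $\varphi:\gamma\to\tau$ and $\psi:\tau\to\gamma$. Put $\chi=\psi\circ\varphi$, and let $e_b$ be the vector with $1$ at the parameter $b$ and $0$ elsewhere. We show by induction along the signature that $\chi_c$ fixes $\vec0$ and every $e_b$ with $b$ rigid.

Let $v$ be one of these vectors, and let $o$ be an occurrence of $d$ in $c$. Then $\gamma(o)(v)$ is $\vec0$ or a maximum of vectors $e_{b'}$ with $b'$ rigid. So $\chi_d$ fixes it. By (1), the mgu chosen at $c$ therefore gives every unknown the same value at $\chi_c(v)$ as at $v$.

These values form the indicator function of $\emptyset$ if $v=\vec0$, and of $b$ if $v=e_b$. If $\chi_c(v)$ is positive at a parameter $b''$, then every unknown in $b''$ has a positive value. It follows that $\chi_c(\vec0)=\vec0$ and, by minimality of $b$, that $\chi_c(e_b)$ vanishes outside the coordinate $b$. The unknowns in $b$ have value $1$, so $\chi_c(e_b)=e_b$.

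Now fix a rigid $b$, and let $w$ be the maximum of $\varphi_c(\vec0)$ and the vectors $\varphi_c(e_{b'})$ for rigid $b'\ne b$. Then $\psi_c(w)$ is $0$ at $b$, so $\varphi_c(e_b)\le w$ is impossible. Hence there is a coordinate at which $\varphi_c(e_b)$ is strictly larger than all the other $\varphi_c(e_{b'})$. Different $b$ give different coordinates. ∎

Let $C(H_j)$ and $C(Y_j)$ be the systems expressing that $H_j(A)$ and $Y_j(A)$ are well typed over $\gamma$ in the context $A:U_a$. Their unknowns are $a$ and those inside the term. The system of $h_j$ is $C(H_j)$. That of $X_j$ is the same, with one more unknown that occurs in no equation. Define
$$k_0=3,\qquad k_{j+1}=\sum_{m=1}^{k_j}\binom{k_j}{m}(m-1)!\,.$$
This sum counts the simple directed cycles, including loops, in the complete directed graph on $k_j$ vertices.

**Lemma 11.** *The system $C(H_j)$ has at least $k_j$ rigid Boolean solutions containing $a$.*

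*Proof.* Write $F:U_i\to U_r$ and $B_m:U_{i_m}$ in $H_0(A)$. The equations are $i=a$ and $i=i_1\sqcup i_2\sqcup i_3$. The three sets $\{a,i,i_m\}$ are rigid.

Suppose $V$ is a set of $k_j$ rigid solutions of $C(H_j)$ containing $a$. Each of them is a rigid parameter both of $X_j$ and of $h_j$.

*Vertices.* A Boolean solution of $C(Y_j)$ consists of a set $Q$ of parameters of $X_j$, a set $Q'$ of parameters of $h_j$, and possibly $a$. Typing $X_j\,A\,(h_j\,A)$ imposes two conditions. The unions $\bigcup Q$ and $\bigcup Q'$ must agree on the unknowns of $C(H_j)$, and $a$ must be present exactly when it lies in these unions.

For $v\in V$, let $\hat v$ be the solution with $Q=Q'=\{v\}$ and $a$ present. A subsolution that lacks one of its three elements lacks all of them, so $\hat v$ is rigid. Distinct sets $\hat v$ have only $a$ in common.

*Edges.* A Boolean solution for $f_j$ is a pair of Boolean solutions of $C(Y_j)$ that agree on $a$. Call them its *source* and its *target*. For $v,v'\in V$, the pair $(\hat v,\hat v')$ is minimal: in a subsolution each component is empty or whole, and the two agree on $a$. So it is a rigid parameter of $f_j$.

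*Cycles.* In $C(H_{j+1})$ the codomain level of $P$ occurs in no equation, and we consider only Boolean solutions that omit it. Such a solution consists of solutions $w_1,w_2$ for the two written copies of $Y_j(A)$ and a set $R$ of parameters of $f_j$. The conditions are:

- $w_1=w_2$, from $P\,x$;
- $w_2$ is the union of the sources of $R$, from $f_j\,A\,x$;
- $w_1$ is the union of the targets of $R$, from $P\,(f_j\,A\,x)$.

These solutions therefore correspond, preserving inclusion, to the sets $R$ whose sources and targets have the same union.

Take a simple directed cycle on $V$, and let $R$ contain $(\hat v,\hat v')$ for each of its edges $v\to v'$. The sets $\hat v\setminus\{a\}$ are nonempty and disjoint. So a subset of $R$ gives a solution exactly when its edges have the same set of source vertices as of target vertices. This happens only for $\emptyset$ and for $R$.

The solution given by $R$ is thus minimal. It contains $a$ and mentions only rigid parameters, so it is rigid. Distinct cycles give distinct solutions. ∎

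**Theorem 12.** *The signature $\Omega_n$ has a principal translation, and choosing any mgu at each step always succeeds and yields one. In every principal translation, $X_n$ has at least $k_n\ge\mathrm{tower}(n)$ parameters.*

*Proof.* Combine Lemmas 6, 9, 10 and 11. Since $k_j\ge3$, we have $k_{j+1}\ge 2^{k_j}-1+\binom{k_j}{3}\ge2^{k_j}$. ∎

The first values are $k_1=8$, $k_2=16072$ and $k_3>16071!>10^{60000}$. The last of these is a lower bound for $\Omega_3$, which has ten declarations.

## 6 Translating without unification

The parameters counted above mostly distinguish annotations that agree on every universe and differ only in the arguments of constants. To avoid them, we compute the arguments of a constant canonically from the levels of the universes below it.

For a vector $t:\mathrm{Addr}(c)\to\mathbb Z\cup\{-\infty\}$ and a path $\pi$ from $c$ to $d$, define $t|\pi$ on $\mathrm{Addr}(d)$ by $(t|\pi)(\beta)=t(\pi\beta)$. Let $S_c$ be the set of vectors $t$ such that:

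- $t$ satisfies the address equations of $E_c$;
- $t|\pi=t|\pi'$ for each path equation $\pi=\pi'$ of $E_c$;
- $t|o\in S_d$ for each occurrence $o$ of a constant $d$ in $c$.

Unfolding the recursion, $S_c$ is defined by equations between maxima of terms $t(\alpha)$ and $t(\alpha)+1$. It is closed under maxima and under adding an integer to all coordinates. We call $t$ *total* if no coordinate is $-\infty$, and *proper* if some coordinate is not $-\infty$.

**Lemma 13.** *If a signature has a translation, then every $S_c$ has a total element.*

*Proof.* For a translation $\tau$ and any $v\in\mathbb N^{\mathrm{ar}_\tau(c)}$, the vector $\alpha\mapsto\tau(\alpha)(v)$ lies in $S_c$. The first two conditions follow from Lemma 3. The third follows by induction, applied to $d$ at the point $\tau(o)(v)$. ∎

### 6.1 Frames

For a proper vector $g$, the *residual*
$$\langle g,t\rangle=\min\{t(\alpha)-g(\alpha) : g(\alpha)\ne-\infty\}$$
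is the largest $m\in\mathbb Z\cup\{-\infty\}$ with $m+g\le t$.

**Definition 14.** For each entry $c$, let $G_c$ be a finite set of proper elements of $S_c$, with coordinates in $\{-\infty,0,\dots,W_c\}$ for some $W_c\in\mathbb N$. This family *spans* $t\in S_c$ if
$$t(p)=\max_{g\in G_c}\big(\langle g,t\rangle+g(p)\big)\tag{3}$$
for every $p$ in $c$ and if, for every occurrence $o$ of a constant $d$ in $c$, it spans $t|o$ and
$$\langle g',t|o\rangle=\max_{g\in G_c}\big(\langle g,t\rangle+\langle g',g|o\rangle\big)\qquad\text{for all }g'\in G_d.\tag{4}$$
The family is a *frame* if, for every $c$, it spans all elements of $G_c$ and at least one total element of $S_c$.

In both (3) and (4) the inequality $\ge$ always holds, because $\langle g,t\rangle+g\le t$.

**Lemma 15 (Key lemma).** *Given a frame, let $N_c$ be the sum of the $W_d$ over the entries $d$ before $c$. Give $c$ one parameter $y_g$ for each $g\in G_c$, and put*
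$$\tau(p)=\bigsqcup_{g\in G_c}\big(y_g+N_c+g(p)\big),\qquad \tau(o)_{g'}=\bigsqcup_{g\in G_c}\big(y_g+N_c-N_d+\langle g',g|o\rangle\big),$$
*where $o$ is an occurrence of $d$, $g'\in G_d$, and terms equal to $-\infty$ are omitted. Then $\tau$ is a translation.*

*Proof.* A residual $\langle g',g|o\rangle$ other than $-\infty$ is at least $-W_d$, and $N_c-N_d\ge W_d$. So all offsets are natural numbers. Applying (3) and (4) to a spanned total vector shows that none of the joins is empty. We may therefore compute with them as maxima in $\mathbb Z\cup\{-\infty\}$.

We claim that for every nonempty path $\pi$ from $c$ to $d$, every $g'\in G_d$ and every $\alpha\in\mathrm{Addr}(c)$,
$$\tau(\pi)_{g'}=\max_{g\in G_c}\big(y_g+N_c-N_d+\langle g',g|\pi\rangle\big),\qquad \tau(\alpha)=\max_{g\in G_c}\big(y_g+N_c+g(\alpha)\big).\tag{5}$$
For a single occurrence this is the definition. Suppose the first formula holds for $\pi$. Let $o$ be an occurrence of $d'$ in $d$, and let $g''\in G_{d'}$. Then
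$$\begin{aligned}
\tau(\pi o)_{g''}&=\max_{g'\in G_d}\big(\tau(\pi)_{g'}+N_d-N_{d'}+\langle g'',g'|o\rangle\big)\\
&=\max_{g\in G_c}\Big(y_g+N_c-N_{d'}+\max_{g'\in G_d}\big(\langle g',g|\pi\rangle+\langle g'',g'|o\rangle\big)\Big).
\end{aligned}$$
The frame spans $g$, hence also $g|\pi$. By (4), the inner maximum is $\langle g'',g|\pi o\rangle$. The same computation with (3) proves the formula for an address $\pi p$.

By (5), a side $e$ of an address equation has the value $\max_g(y_g+N_c+e(g))$ under $\tau$, where $e(g)$ is its value at the vector $g$. Each $g$ lies in $S_c$, so the address equations hold. For a path equation we have $g|\pi=g|\pi'$ for all $g\in G_c$, and (5) gives $\tau(\pi)=\tau(\pi')$. Lemma 3 concludes. ∎

**Theorem 16.** *A signature of size $n$ has a translation if and only if every $S_c$ has a total element. In that case it has a translation of width at most $2^n$.*

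*Proof.* One direction is Lemma 13. For the other, choose a total $t_c\in S_c$ for every $c$, adding a constant to make it nonnegative. Let $G_d$ consist of the vectors $t_c|\pi$, for all entries $c$ and all paths $\pi$ from $c$ to $d$, including the empty path. Then $|G_d|\le2^n$.

For $t\in G_c$, the term $g=t$ gives equality in (3) and (4), and $t|o$ lies in $G_d$. By induction, all these vectors are spanned. They are total, so the family is a frame and Lemma 15 applies. ∎

### 6.2 An entry-by-entry algorithm

The sets $G_d$ just used depend on the entries after $d$. To remove this dependence we span the whole of $S_d$. The next lemma shows that vectors of bounded range suffice.

**Lemma 17.** *Let $t\in S_c$, let $D=|\mathrm{Addr}(c)|$, and let $m\le m'$ be integers. There is $t'\in S_c$ such that:*

1. *$t'\le t$;*
2. *every coordinate of $t'$ is $-\infty$ or lies in $[m-D,\,m'+D]$;*
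3. *$t'(\alpha)\ge\min(t(\alpha),m')$ whenever $t(\alpha)\ge m$.*

*Proof.* Let $q$ be an integer that is not a value of $t$. Call the coordinates above $q$ *high* and the others *low*. A term $t(\alpha)$ or $t(\alpha)+1$ is at least $q+1$ if $\alpha$ is high, and at most $q$ if $\alpha$ is low. So in each equation defining $S_c$, either both sides have a high term or neither does. The vector therefore stays in $S_c$ under either of two operations: setting all low coordinates to $-\infty$, or subtracting $1$ from all high coordinates.

Any $D+1$ consecutive integers include one that is not a value. Apply the first operation once, with $q\in[m-D-1,m-1]$. Then, as long as some coordinate exceeds $m'+D$, apply the second with some $q\in[m',m'+D]$ that is not a current value. This terminates, and a coordinate that is lowered remains at least $m'$. ∎

The algorithm treats the entries $c_1,c_2,\dots$ in order, starting with $W_0=0$. At the entry $c=c_i$ it does the following.

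1. Compute $E_c$. Put $D_i=|\mathrm{Addr}(c)|$ and $W_c=W_i=W_{i-1}+2D_i$.
2. Let $G_c$ be the set of all proper elements of $S_c$ with coordinates in $\{-\infty,0,\dots,W_i\}$.
3. Fail if some address has the value $-\infty$ in every element of $G_c$.
4. Otherwise annotate $c$ by the formulas of Lemma 15.

**Theorem 18.** *On a signature of size $n$, the algorithm succeeds if and only if a translation exists. Its output $\rho$ is then a reusable translation of width at most $2^{(n+1)2^n}$, and $\rho(\alpha)(\vec0)\le n2^{n+1}$ for every address $\alpha$.*

*Proof.* We first show by induction on $i$ that the family spans every $t\in S_c$, where $c=c_i$. Only the inequalities $\le$ in (3) and (4) need proof, and only when the left side is not $-\infty$.

For (4), put $m=\langle g',t|o\rangle$ and $m'=m+W_{i-1}$, and take $t'$ from Lemma 17. We have $m+g'\le t|o$, and every coordinate of $m+g'$ is $-\infty$ or lies in $[m,m']$. Hence $m+g'\le t'|o$. The vector $g=t'-m+D_i$ lies in $G_c$ and satisfies
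$$\langle g,t\rangle\ge m-D_i,\qquad \langle g',g|o\rangle\ge D_i .$$
This gives (4).

Next, let $\alpha$ be any address with $t(\alpha)\ne-\infty$. The same construction with $m=m'=t(\alpha)$ gives $g\in G_c$ with $g(\alpha)=D_i$ and $\langle g,t\rangle\ge t(\alpha)-D_i$. Taking $\alpha=p$ proves (3). It also shows that step 3 does not fail when $S_c$ has a total element. By Lemma 13, the algorithm succeeds whenever a translation exists.

Conversely, if step 3 never fails, the maximum of the elements of $G_c$ is a total element of $S_c$. The family is then a frame, and the output is a translation.

The annotation of an entry depends only on the prefix that ends with it. If $\Delta,\Delta'$ has a translation, the algorithm therefore produces one that extends its output on $\Delta$. So $\rho$ is reusable.

Finally, $\sum_iD_i\le2^n-1$ gives $W_i+2\le2^{n+1}$. Hence $|G_c|\le(W_i+2)^{D_i}\le2^{(n+1)2^n}$, and (5) gives $\rho(\alpha)(\vec0)\le N_c+W_c\le n2^{n+1}$. ∎

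In particular, $\Omega_n$ has a reusable translation of width $2^{2^{O(n)}}$. We can now also show that the height of the tower in Theorem 12 is optimal up to a constant factor.

**Theorem 19.** *If a signature of size $n$ has a principal translation, then it has one of width $\mathrm{tower}(O(n))$.*

*Proof.* Let $\tau$ be principal and put $\mu=n2^{n+1}$. There is a morphism $\rho\to\tau$, so (2) and monotonicity give $\tau(\alpha)(\vec0)\le\rho(\alpha)(\vec0)\le\mu$ for every address. We construct a translation $\sigma$ and a morphism $\varphi:\tau\to\sigma$, entry by entry. Then $\sigma$ is principal too.

At $c$, Lemma 4 gives a well-formed annotation $\theta$ over the part of $\sigma$ already built, with $\theta(p)=\tau(p)$ and $\theta(o)=\varphi_d\circ\tau(o)$. The *column* of a parameter $y_m$ is the vector of coefficients $(\theta(u)^m)_{u\in Z_c}$. Keep one parameter for each column that is not identically $-\infty$, and set the others to $0$. This is still a unifier, and it defines $\sigma$ at $c$.

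Since $\theta(u)^m\le\theta(u)^0$, this substitution merely deletes terms from the normal forms. We recover $\theta$ by replacing each kept parameter with the join of all parameters having its column. This defines $\varphi_c$.

Every kept parameter occurs in the annotation of its entry. By induction, for each parameter $y$ of an entry $d$ in $\sigma$ there is thus an address $\beta$ of $d$ with $\sigma(\beta)\ge y$. It follows that
$$\theta(o)_y(\vec0)\le(\sigma(\beta)\circ\varphi_d\circ\tau(o))(\vec0)=\tau(o\beta)(\vec0)\le\mu .$$
Also $\theta(p)(\vec0)\le\mu$. So all columns lie in $\{-\infty,0,\dots,\mu\}^{Z_c}$. If the earlier arities in $\sigma$ are at most $k$, then $|Z_c|\le n(k+1)$ and
$$\mathrm{ar}_\sigma(c)\le(\mu+2)^{n(k+1)}\le2^{3n^2(k+1)}.$$
Iterating this at most $n$ times gives $\mathrm{tower}(O(n))$. ∎

## 7 Lower bounds in $F_\omega$

The remaining examples consist of definitions only. Write $\kappa$ for $*\to *$, and define the following constants of type $\kappa\to *$, where $K_0$ and $L_0$ are other names for $T$:
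$$\begin{aligned}
T&:=\lambda F:\kappa.\ \Pi B_0B_1:*.\ F\,(B_0\to B_1),\\
K_{j+1}&:=\lambda F:\kappa.\ K_j\,F\to K_j\,F,\\
L_{j+1}&:=\lambda F:\kappa.\ T\,F\to L_j\,F.
\end{aligned}$$
The normal forms of $K_j\,F$ and $L_j\,F$ are trees of arrows whose *leaves* are copies of $\Pi B_0B_1:*.\,F\,(B_0\to B_1)$. The first has $2^j$ leaves. The second has $j+1$, which we number $j,\dots,0$ from left to right.

An annotated leaf binds $B_0:U_{b_0}$ and $B_1:U_{b_1}$. At given values of the level variables, we say that it has *bit* $\varepsilon\in\{0,1\}$ if $b_\varepsilon<b_{1-\varepsilon}$.

**Lemma 20.** *Let $c$ be $K_j$ or $L_j$, with arity $k$ in some translation. Call two points of $\mathbb N^k$ opposed if some leaf of $c$ has bit $0$ at one and bit $1$ at the other. A set of pairwise opposed points has at most $k+1$ elements.*

*Proof.* The normal form of $c\langle\vec y\rangle$ starts with some $\lambda F:U_a\to U_r$. It is well typed, so $a=b_0\sqcup b_1$ at every leaf. Hence $a^m=\max(b_0^m,b_1^m)$ for $0\le m\le k$.

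For each point $v$, choose $m$ with $a(v)=v_m+a^m$, where $v_0=0$. If a leaf has bit $\varepsilon$ at $v$, then $v_m+b_\varepsilon^m\le b_\varepsilon(v)<a(v)$, so $b_\varepsilon^m<a^m$. This cannot hold for both values of $\varepsilon$. Opposed points therefore choose different indices $m$. ∎

A source term can force a bit. Consider the abbreviation
$$T^\varepsilon(F)=\Pi B_0B_1:*.\ \big(\lambda\_:*.\ F\,(B_0\to B_1)\big)\ \big(F\,(\Pi J:\kappa.\ J\,B_\varepsilon)\big),$$
which reduces to a leaf. In a well-typed annotation, the domain level $a$ of $F$ equals $b_0\sqcup b_1$. It also equals the level of $\Pi J:\kappa.\,J\,B_\varepsilon$, which is at least $b_\varepsilon+1$. So this leaf has bit $\varepsilon$ at all values of the level variables.

Let $\Lambda_n$ be the signature $T,K_1,\dots,K_n$. For $w\in\{0,1\}^{2^n}$, let $K^w(F)$ be the normal form of $K_n\,F$ with its $i$-th leaf replaced by $T^{w_i}(F)$, for every $i$. We use the one-entry extensions
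$$q_w:\Pi F:\kappa.\ K_n\,F\to K^w(F)\ :=\ \lambda F:\kappa.\ \lambda x:K_n\,F.\ x .$$

Let $\Lambda'_n$ be the signature $T,L_1,\dots,L_n,\mathit{use}_n,\dots,\mathit{use}_0$, where
$$\mathit{use}_j:\Pi F:\kappa.\ \Pi O:*.\ L_j\,F\to O\to O\ :=\ \lambda F:\kappa.\ \lambda O:*.\ \lambda x:L_j\,F.\ \lambda r:O.\ M_j .$$
Here $M_n=r$ and, for $j<n$,
$$M_j=\mathit{use}_{j+1}\,F\,O\,(\lambda\_:T^0(F).\,x)\ \big(\mathit{use}_{j+1}\,F\,O\,(\lambda\_:T^1(F).\,x)\ r\big).$$
All these entries are well formed in $F_\omega$, and both $\Lambda_n$ and $\Lambda'_n$ have size $O(n)$.

**Lemma 21.** *Each signature $\Lambda_n,q_w$ has a translation, and so does $\Lambda'_n$.*

*Proof.* Every entry is reached by a path from the last entry $c$. By Theorem 16, it suffices to find a total element of $S_c$. All constants are defined, so there are no path equations. By the proof of Lemma 3, it is then enough to give each path from $c$ its own copy of the entry where it ends, and to make all these copies well typed with numerical levels.

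In every copy take $F:U_1\to U_0$ and $J:U_0\to U_0$. Put $O$ and the unused type variable of $T^\varepsilon$ in $U_0$. Give the copies of $T$, $K_j$ and $L_j$ the type $(U_1\to U_0)\to U_2$. To give a leaf the bit $\varepsilon$, take $B_\varepsilon:U_0$ and $B_{1-\varepsilon}:U_1$.

Then $T^\varepsilon(F)$ is well typed with bit $\varepsilon$. Each leaf of an occurrence of $K_j$ or $L_j$ comes from its own copy of $T$, and any choice of bits makes these copies well typed. Trees with the same shape and bits are convertible.

In $q_w$, give both occurrences of $K_n$ the bits $w$. In $\Lambda'_n$, a path from $\mathit{use}_0$ to $\mathit{use}_j$ is a word $w_1\dots w_j$, where $w_i=\varepsilon$ if its $i$-th step is the call whose argument mentions $T^\varepsilon$. In the corresponding copy, give leaf $i\ge1$ of both occurrences of $L_j$ the bit $w_i$, and give leaf $0$ the bit $0$. All required conversions then hold. ∎

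**Theorem 22.** *If a translation of $\Lambda_n$ can be extended to $\Lambda_n,q_w$ for every $w$, then it gives $K_n$ at least $2^{2^n}-1$ parameters. In particular, this holds for every reusable translation of $\Lambda_n$.*

*Proof.* Extend the translation to $q_w$ and set the parameters of $q_w$ to $0$. The type of $x$ becomes $K_n\langle v_w\rangle\,F$ for some point $v_w$. This type is convertible to a well-typed annotation of $K^w(F)$, so its leaves have the bits $w$. The $2^{2^n}$ points $v_w$ are pairwise opposed, and Lemma 20 applies. The last claim follows from Lemma 21. ∎

The bound therefore applies to any algorithm that succeeds on all translatable $F_\omega$ signatures and fixes each annotation without reading later entries. Reading ahead saves exactly one exponential.

**Theorem 23.** *The signature $\Lambda'_n$ has a translation, and every translation gives $L_n$ at least $2^n-1$ parameters.*

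*Proof.* Existence is Lemma 21. Fix a translation. We show by induction on $j$ that, for every $w\in\{0,1\}^j$, there are values of the parameters of $\mathit{use}_j$ at which the leaves $1,\dots,j$ of $L_j\,F$ in its declared type have the bits $w$.

For $j=0$ there is nothing to prove. Given such values for $w$, evaluate at them the level arguments of the call to $\mathit{use}_{j+1}$ with argument $\lambda\_:T^\varepsilon(F).\,x$. At the resulting values, $L_{j+1}\,F$ is convertible to the type of that argument. The type of $x$ is convertible to the $L_j\,F$ in the declared type of $\mathit{use}_j$. So the leaves $1,\dots,j$ have the bits $w$, and leaf $j+1$ has the bit $\varepsilon$.

For $j=n$ we obtain $2^n$ pairwise opposed points for $L_n$, and Lemma 20 applies. ∎

## 8 Conclusion

For predicativization by level annotation, the worst-case number of parameters is exponential when the whole development is known, doubly exponential when every translatable extension must remain possible, and a tower of linear height when the result must be most general. A complete unification procedure would therefore make the algorithm of [8] non-elementary, even on signatures that need no polymorphism. An entry-by-entry translation can be complete at elementary cost, but it must then give up most general solutions.

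Our tower example uses dependent types, and we have not determined the cost of principal translations within $F_\omega$. Our upper bounds count parameters and not running time, which includes normalizing source terms. Finally, we have not considered translations that change the terms, for instance by inserting lifts, or targets with cumulativity or explicit level constraints [3, 12]. Theorem 12 shows how expensive it can be to eliminate such constraints without losing generality.
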